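# Adaptive Incentive Design without Observing Actions: Exact Thresholds for Linear-Quadratic Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incentive schemes that learn private preferences usually watch what each agent does, but a pollution regulator often measures only the shared stock. This paper asks how many agents with unknown preferences can be coordinated in a linear–quadratic dynamic game by a planner who observes and taxes only the state. We first give two explicit rank conditions that describe what the state reveals. We then prove that they determine whether the optimal regret over $H$ rounds has order $\log H$, $\sqrt H$, or $H$, and that one algorithm attains the optimal order in every case. Finally, we evaluate both conditions for almost every game with $n$ states and $L$ agents having $m\le n$ inputs each. Sublinear regret is possible exactly when $L\le n$, whatever the value of $m$. Logarithmic regret is possible exactly when, in addition, $Lm(m+1)\le 2n^2$. Thus $n$ measured states suffice to steer $n^2$ unobserved inputs to their socially optimal values. For $L>n$, learning fails even with exact state measurements and nonlinear taxes.

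## I. Introduction

Incentive design uses payments to bring self-interested agents to an outcome chosen by a planner. When the agents' costs are private, the payments must be learned from their responses. Zhang, Li, Vasileiou, Xie, and Zhang [1] recently solved this problem for linear–quadratic (LQ) dynamic games. Their planner sees noisy measurements of the state and of every action. With $n$ states, its cumulative regret over $H$ rounds is $O(H^{2n/(2n+1)}\log\log H)$ almost surely.

In their main application, transboundary pollution, the actions are the hard part to measure. A planner who knows the preferences does not need them, since a tax on the state alone, called an *ambient tax*, implements the social optimum. A planner who must learn has a further problem. The state can follow its optimal path exactly while the effort is divided inefficiently among the agents. How many agents can such a planner coordinate?

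With $L$ agents and $m$ inputs each, actions can be recovered from the dynamics only if $mL\le n$. This turns out not to be the limit, because equilibrium behavior has temporal structure that the planner can use. Our contributions are as follows.

1. We characterize when the state identifies the preferences, and when it exposes every wrong tax computed from a wrong model (Thm. 1).
2. We determine, for every $(n,m,L)$, whether these conditions hold generically (Thm. 2). The second requires a new linear-independence result for spaces of matrices.
3. We give one algorithm whose regret has the optimal order in every case, together with matching lower bounds (Thm. 3).

For almost every game, the outcome is:

| Dimensions | Optimal cumulative regret |
|---|---|
| $L\le n$ and $Lm(m+1)\le 2n^2$ | $\log H$ |
| $L\le n$ and $Lm(m+1)> 2n^2$ | $\sqrt H$ |
| $L>n$ | $H$ |

### A. Related Work

**Adaptive Incentive Design.** The schemes in [1]–[3] learn from individual actions, and [1] names partial observations as a future direction. Güçlü, Bose, and Başar [4] obtain minimax rates, logarithmic in the absence of manipulation, for a scalar follower whose action is observed with noise. Here no action is observed.

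**Ambient Taxes and Hidden Actions.** Payments based on aggregate outcomes go back to Holmström [5] and Segerson [6]. Athanassoglou [7] implements prescribed emission paths by ambient transfers in differential games with known payoffs. Our full-information benchmark is an instance of this idea. Our rank conditions resemble those used to attribute deviations in repeated games [8], but they concern unknown preferences. Online contract design [9] also learns under hidden actions, with the principal's profit as the objective.

**Inverse Games.** Peters et al. [10] estimate costs numerically from partial observations of a dynamic game. We give an exact identifiability criterion for LQ games probed by ambient taxes.

**Adaptive Control.** Logarithmic regret through stochastic approximation is due to Lai and Robbins [11]. Ziemann and Sandberg [12] show that an uninformative optimal policy forces square-root regret. Liu proves a local converse for structured LQ regulation [13] and classifies minimax rates in adaptive LQG control [14]. The dividing line between our first two regimes follows this known principle. What is new is the hidden-action problem, its explicit criteria, and the exact dimension thresholds.

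**Polynomial Interpolation.** Carlini, Catalisano, and Geramita [15] count the quadrics containing a generic union of linear spaces. We use their theorem for symmetric matrices and adapt their rank-by-rank counting method to skew-symmetric ones.

### B. Notations

We write $[L]=\{1,\dots,L\}$ and $a_+=\max\{a,0\}$. The symmetric $n\times n$ matrices form $\mathbb S^n$, and $\operatorname{col}$ stacks blocks vertically. Norms are Euclidean or Frobenius, and $\dagger$ denotes the pseudoinverse. The positive constants $c,C$ may change between lines and never depend on $H$.

Sections II and III give the model and the problem. Section IV studies what the state reveals, and Section V gives the algorithm and its regret. Section VI proves the theorems, Section VII gives examples, and Section VIII concludes.

## II. Preliminaries: LQ Dynamic Games with Ambient Taxes

We use the game of [1]. The state $x(t)\in\mathbb R^n$ and the actions $u_i(t)\in\mathbb R^m$ satisfy
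$$x(t+1)=Ax(t)+\sum_{i=1}^L B_iu_i(t),\qquad x(0)=\xi,$$
and agent $i$ has the cost
$$\sum_{t=0}^{T-1}\big[(x(t)-x_i^d)^\top Q_i(x(t)-x_i^d)+u_i(t)^\top R_iu_i(t)\big].$$
The term in $x(0)$ is constant. The action $u_i(T-1)$ affects no penalized state and is always zero. We drop both and put $N=T-1$.

Let $X=\operatorname{col}(x(1),\dots,x(N))$, $u_i=\operatorname{col}(u_i(0),\dots,u_i(N-1))$, and $U=\operatorname{col}(u_1,\dots,u_L)$. Then
$$X=\bar A\xi+\Gamma U,\qquad \Gamma=[\Gamma_1,\dots,\Gamma_L],$$
where $\bar A=\operatorname{col}(A,\dots,A^N)$ and $\Gamma_i$ is block lower triangular with $(t,s)$ block $A^{t-s}B_i$.

Put $q_i=Q_ix_i^d$. For cost weights and vectors, write $\bar Q=I_N\otimes Q$ and $\bar q=\mathbf 1_N\otimes q$. Up to constants, the private and social costs are
$$
\begin{aligned}
c_i&=X^\top\bar Q_iX-2\bar q_i^\top X+u_i^\top\bar R_iu_i,\\
\Phi&=X^\top\bar Q^*X-2\bar q^{*\top}X+\sum_i u_i^\top\bar R_i^*u_i .
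\end{aligned}
$$
The planner knows the dynamics and $\Phi$. It does not know
$$\theta=(R_i,Q_i,q_i)_{i\in[L]}\in\mathbb V:=(\mathbb S^m\times\mathbb S^n\times\mathbb R^n)^L .$$

**Assumption 1.** The matrix $A$ is nonsingular and $T\ge n+2$. Each $(A,B_i)$ is controllable and each $B_i$ has rank $m$. Moreover, $Q^*\succ0$ and $R_i^*\succ0$.

The social optimum $(X^*,U^*)$ is then unique and affine in $\xi$.

The planner measures $Z=X+\epsilon$, where $\epsilon$ has mean zero, and charges agent $i$ the tax $2p_i^\top(Z-X^*)$. Each agent minimizes its cost plus its expected tax. When $R_i\succ0$ and $Q_i\succeq0$, the open-loop Nash equilibria are the solutions of
$$\bar R_iu_i+\Gamma_i^\top(\bar Q_iX-\bar q_i)+y_i=0,\quad i\in[L],\qquad y_i:=\Gamma_i^\top p_i. \tag{1}$$
Since $\Gamma_i$ is injective, the choice $p_i=\Gamma_i(\Gamma_i^\top\Gamma_i)^{-1}y_i$ realizes any $y_i$. We therefore take $y=\operatorname{col}(y_i)$ as the planner's decision. The coefficient matrix of $U$ in (1) is
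$$M_\theta=\bar R+\operatorname{col}(\Gamma_i^\top\bar Q_i)\,\Gamma,\qquad \bar R=\operatorname{diag}(\bar R_i),$$
which is linear in $\theta$.

**Assumption 2.** The planner knows a compact set $\Theta\subset\mathbb V$ containing $\theta$, on which $R_i\succ0$, $Q_i\succeq0$, and $M_\theta$ is nonsingular.

Nonsingularity of $M_\theta$ is the equilibrium uniqueness assumed in [1].

## III. Problem Formulation: Incentive Design with Hidden Actions

The game is played in seasons $h=1,2,\dots$. In season $h$, the planner sees $\xi_h$ and chooses $y_h$, possibly at random. The agents play that season's equilibrium $U_h$. The planner then sees only $Z_h=X_h+\epsilon_h$.

### A. Problem Formulation

The average regret and the average net budget are
$$
\begin{aligned}
\mathcal R(H)&=\frac1H\sum_{h=1}^H\big[\Phi(\xi_h,U_h)-\Phi(\xi_h,U_h^*)\big],\\
\mathcal B(H)&=\frac2H\sum_{h=1}^H\sum_{i=1}^L p_{i,h}^\top(Z_h-X_h^*).
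\end{aligned}
$$
The expected cumulative regret is $\operatorname{Reg}_H(\theta)=H\,\mathbb E_\theta\mathcal R(H)$.

**Problem 1.** Determine when the planner can make $\mathcal R(H)$ and $\mathcal B(H)$ tend to zero, and find the optimal order of $\operatorname{Reg}_H$.

**Assumption 3.** The $\xi_h$ are i.i.d., with a known law having bounded support and nonsingular covariance. The $\epsilon_h$ are i.i.d. $\mathcal N(0,\sigma^2I)$ with known $\sigma>0$, and are independent of the initial states.

Assumptions 1–3 hold throughout.

**Remark 1.** The bound of [1] allows martingale noise and arbitrary bounded initial states. It also needs neither a known $\Theta$, nor $Q^*\succ0$, nor injective $B_i$. We make stronger regularity assumptions and give the planner less data.

### B. Incentive Design under Full Information

Let $\Sigma$ be the second-moment matrix of $\operatorname{col}(\xi,1)$ and put $w=\Sigma^{-1/2}\operatorname{col}(\xi,1)$. Then $\mathbb E ww^\top=I$, and every affine function of $\xi$ is a unique linear function of $w$. For $\theta\in\mathbb V$, define the matrix $\Pi(\theta)$ by
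$$\Pi(\theta)w=-\operatorname{col}_i\big(\bar R_iu_i^*+\Gamma_i^\top(\bar Q_iX^*-\bar q_i)\big).$$
The map $\Pi$ is linear and known to the planner. Its range $\mathcal P$ is the space of *model-based tax rules*. Rearranging (1) gives the following.

**Proposition 1.** For $\theta\in\Theta$, the equilibrium satisfies
$$M_\theta(U-U^*)=\Pi(\theta)w-y. \tag{2}$$
In particular, $y=\Pi(\theta)w$ implements $U^*$, with zero expected tax for every agent.

Put $G_\theta=-\Gamma M_\theta^{-1}$ and $F_\theta=[G_\theta,\,-G_\theta\Pi(\theta)]$. By (2),
$$Z-X^*=G_\theta\big(y-\Pi(\theta)w\big)+\epsilon=F_\theta\operatorname{col}(y,w)+\epsilon. \tag{3}$$
Since $\Phi$ is a strictly convex quadratic in $U$, we have, uniformly on $\Theta$,
$$c\|U-U^*\|^2\le\Phi(\xi,U)-\Phi(\xi,U^*)\le C\|y-\Pi(\theta)w\|^2. \tag{4}$$

## IV. Preference Learning from the State

By (3), the planner can learn $F_\theta$ and nothing more. To describe what this reveals, put $S_i=B_iR_i^{-1}B_i^\top$ and
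$$
\mathcal O_\theta=\begin{bmatrix}S_1&\cdots&S_L\\ S_1A^\top&\cdots&S_LA^\top\\ \vdots&&\vdots\\ S_1(A^\top)^{n-1}&\cdots&S_L(A^\top)^{n-1}\end{bmatrix}\in\mathbb R^{n^2\times nL}.
$$

**Definition 1.** A parameter $\theta\in\Theta$ is *separated* if $\mathcal O_\theta$ is injective. It is *transparent* if
$$s(\theta):=\min\{\|G_\theta P\|:P\in\mathcal P,\ \|P\|=1\}>0 .$$

Transparency means that the only model-based rule that keeps the state on its optimal path is the correct one. To test it, define
$$
\begin{aligned}
\mathcal C&=\{Y\in\mathbb R^{n\times n}:YA^\top=A^\top Y,\ YQ^*\in\mathbb S^n\},\\
\mathcal V_i&=\{S_iY-B_iR_i^{-1}E(R_i^*)^{-1}B_i^\top:\ Y\in\mathcal C,\ E\in\mathbb S^m\}.
\end{aligned}
$$

**Theorem 1.** Let $\theta\in\Theta$.

(a) If $\theta$ is separated, then $\|\vartheta-\theta\|\le C\|F_\vartheta-F_\theta\|$ for all $\vartheta\in\Theta$. The constant is uniform over compact sets of separated $\theta$.

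(b) If $\theta$ is not separated, there are $\tilde\theta\in\mathbb V$ and $\delta\ne0$ with $\Gamma\delta=0$ and the following property. For all $a\in\mathbb R$, all $\xi$, and all taxes that are functions of $X$, a profile $U$ is an equilibrium for $\theta$ if and only if $U+a\delta$ is an equilibrium for $\theta+a\tilde\theta$.

(c) The parameter $\theta$ is transparent if and only if it is separated and the sum $\mathcal V_1+\dots+\mathcal V_L\subset\mathbb R^{n\times n}$ is direct.

Neither criterion involves $Q_i$, $q_i$, or $T$. The next theorem shows that generically they depend only on the dimensions.

**Theorem 2.** Separation implies $L\le n$. Transparency implies
$$L\le n\quad\text{and}\quad Lm(m+1)\le2n^2. \tag{5}$$
Conversely, fix $m\le n$, $L$, and the social cost. Outside the zero set of a nonzero polynomial in the entries of $A$, $B_i$, and $R_i^{-1}$, the inequality $L\le n$ implies separation, and (5) implies transparency.

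**Remark 2.** The first threshold does not involve $m$ for the following reason. An error in $q_i$ along an eigenvector $\omega$ of $A^\top$ shifts agent $i$'s input in the single direction $S_i\omega$, with a time profile set by the eigenvalue. Different modes are distinguished by their profiles. Within one mode there is room for $n$ independent directions, one per agent.

## V. Adaptive Incentive Design

The algorithm has three kinds of seasons. In a *probing* season, $y_h$ is a fresh vector of independent random signs. By (3), the matrix $(Z_h-X_h^*)\operatorname{col}(y_h,w_h)^\top$ then has mean $F_\theta$. Let $\hat F_\ell$ be the average of the first $\ell$ such matrices.

The decision to probe will depend only on earlier seasons. We may therefore regard these matrices as read from an infinite i.i.d. list. Their entries are sub-Gaussian, uniformly on $\Theta$. Hence the planner can fix $\kappa>0$ such that, for all $h,\ell\ge1$ and $\theta\in\Theta$,
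$$\mathbb P_\theta\big(\|\hat F_\ell-F_\theta\|>\rho(h,\ell)\big)\le Ch^{-4},\qquad \rho(h,\ell)=\kappa\sqrt{\frac{\log(h+1)}{\ell}}. \tag{6}$$

Let $\hat G_\ell$ be the block of $\hat F_\ell$ that estimates $G_\theta$. Let $\hat{\mathcal G}_\ell$ be the map $P\mapsto\hat G_\ell P$ on $\mathcal P$, and let $\hat s_\ell$ be the minimum of $\|\hat G_\ell P\|$ over unit $P\in\mathcal P$. Fix a closed ball $\mathcal P_0\subset\mathcal P$, centered at $0$, that contains $\Pi(\Theta)$.

**Algorithm 1** (Adaptive ambient taxes). Probe in season 1, and set $j=1$ and $P_1=0$. In season $h\ge2$, let $\ell=\ell_h$ be the number of earlier probes.

1. *Track.* If $\hat s_\ell\ge2\rho(h,\ell)$, announce $y_h=P_jw_h$, set
$$P_{j+1}=\operatorname{proj}_{\mathcal P_0}\Big[P_j-\frac2j\,\hat{\mathcal G}_\ell^\dagger\big((Z_h-X_h^*)w_h^\top\big)\Big],$$
and increase $j$ by one.
2. *Probe.* Otherwise, if $\ell<\sqrt h$, probe.
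3. *Plug in.* Otherwise, choose measurably a minimizer $\hat\theta$ of $\|F_\vartheta-\hat F_\ell\|$ over $\vartheta\in\Theta$, and announce $y_h=\Pi(\hat\theta)w_h$.

The algorithm knows neither $H$ nor the regime. Define
$$
r_H(\theta)=\begin{cases}\log H,&\theta\text{ transparent},\\ \sqrt H,&\theta\text{ separated but not transparent},\\ H,&\theta\text{ not separated}.\end{cases}
$$

**Theorem 3.** (a) Every $\theta\in\Theta$ has a neighborhood $\mathcal U$ in $\Theta$ on which Algorithm 1 satisfies
$$\sup_{\vartheta\in\mathcal U}\operatorname{Reg}_H(\vartheta)\le C\,r_H(\theta),\qquad H\ge2 .$$
If $\theta$ is separated, then $\mathcal R(H)\to0$ and $\mathcal B(H)\to0$ almost surely.

(b) Let $\theta$ be an interior point of $\Theta$, and let $\mathcal U\subset\Theta$ be any neighborhood of $\theta$. There is $c>0$ such that, for all large $H$, every policy satisfies
$$\sup_{\vartheta\in\mathcal U}\operatorname{Reg}_H(\vartheta)\ge c\,r_H(\theta).$$

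Theorems 2 and 3 give the table in Section I, with optimality in this local minimax sense. The last row of the table has no exceptional games.

**Remark 3.** Disagreement with the planner can help it. Suppose that $\mathcal C=\mathbb RI$, which is the generic case, and that each $R_i$ is a multiple of $R_i^*$. Then $\mathcal V_i=B_i\mathbb S^mB_i^\top\subset\mathbb S^n$. Transparency now requires $Lm(m+1)\le n(n+1)$, about half of what (5) allows.

## VI. Proof of Main Results

The lemmas of this section are proved in Appendix A.

### A. Proof of Theorem 1

**Lemma 1.** Consider a family of trajectories along which $x(N)$ takes every value in $\mathbb R^n$. Suppose that fixed matrices $\Psi_0,\dots,\Psi_{N-1}$ satisfy
$$\sum_{k=0}^{N-1-t}\Psi_k\operatorname{col}\big(x(t+1+k),-1\big)=0,\qquad 0\le t<N,$$
on the whole family. Then every $\Psi_k$ is zero.

**Lemma 2.** Let $\psi(\theta)$ collect the matrices $B_iR_i^{-1}$, $i\in[L]$, and
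$$K_k=\sum_iS_i(A^\top)^k[Q_i,q_i],\qquad 0\le k<N.$$
Then $\|\psi(\vartheta)-\psi(\theta)\|\le C\|F_\vartheta-F_\theta\|$ for all $\theta,\vartheta\in\Theta$.

*Proof of (a).* Mark the quantities belonging to $\vartheta$ with primes, and put $\varepsilon=\|F_\vartheta-F_\theta\|$. Since $B_i$ is injective, Lemma 2 and compactness give $\|R_i'-R_i\|\le C\varepsilon$. Hence $\|\mathcal O_\vartheta-\mathcal O_\theta\|\le C\varepsilon$. Moreover,
$$\mathcal O_\theta\operatorname{col}_i[Q_i'-Q_i,\,q_i'-q_i]=\operatorname{col}_{k<n}(K_k'-K_k)+(\mathcal O_\theta-\mathcal O_\vartheta)\operatorname{col}_i[Q_i',q_i'].$$
The right side has norm at most $C\varepsilon$. The smallest singular value of $\mathcal O_\theta$ is bounded below on compact sets of separated parameters, so (a) follows.

*Proof of (b).* Take $0\ne\operatorname{col}(z_i)\in\ker\mathcal O_\theta$. Put $\tilde\theta=(0,0,z_i)_i$ and $\delta_i=\bar R_i^{-1}\Gamma_i^\top\bar z_i$, so that
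$$\delta_i(t)=R_i^{-1}B_i^\top\sum_{k=0}^{N-1-t}(A^\top)^kz_i .$$
Controllability gives $\delta\neq0$. The Cayley–Hamilton theorem gives $\sum_iB_i\delta_i(t)=0$ for all $t$, and hence $\Gamma\delta=0$.

Thus $U$ and $U+a\delta$ produce the same state and the same taxes. Agent $i$'s cost at $U+a\delta$ under $\theta+a\tilde\theta$, minus its cost at $U$ under $\theta$, equals
$$-2a\,\bar z_i^\top(X-\Gamma_iu_i)+a^2\delta_i^\top\bar R_i\delta_i .$$
This does not depend on $u_i$, so best responses correspond under the shift.

*Proof of (c).* For $\tilde\theta=(\tilde R_i,\tilde Q_i,\tilde q_i)_i\in\mathbb V$, put $\delta=\bar R^{-1}\Pi(\tilde\theta)w$. The matrices $M_\theta$ and $\bar R$ agree on $\ker\Gamma$. Hence $G_\theta\Pi(\tilde\theta)=0$ if and only if $\Gamma\delta=0$ for all $\xi$. Equivalently, $\sum_iB_i\delta_i(t)=0$ for all $t$ and $\xi$.

The social optimum satisfies
$$u_i^*(t)=-(R_i^*)^{-1}B_i^\top\sum_{k=0}^{N-1-t}(A^\top)^k\big(Q^*x^*(t+1+k)-q^*\big). \tag{7}$$
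Put $W_i=B_iR_i^{-1}\tilde R_i(R_i^*)^{-1}B_i^\top$ and
$$\Psi_{ik}=S_i(A^\top)^k[\tilde Q_i,\tilde q_i]-W_i(A^\top)^k[Q^*,q^*].$$
Substituting (7) into the definition of $\Pi$ gives
$$-B_i\delta_i(t)=\sum_{k=0}^{N-1-t}\Psi_{ik}\operatorname{col}\big(x^*(t+1+k),-1\big).$$

By (7) and the invertibility of $A$, the value $x^*(N)$ determines $x^*(N-1),\dots,x^*(0)=\xi$ in turn. The affine map $\xi\mapsto x^*(N)$ is therefore injective, and so onto. Lemma 1 and the Cayley–Hamilton theorem now yield
$$
\begin{aligned}
G_\theta\Pi(\tilde\theta)=0&\iff\textstyle\sum_i\Psi_{ik}=0\ \text{ for all }k\ge0,\\
\Pi(\tilde\theta)=0&\iff\Psi_{ik}=0\ \text{ for all }i\text{ and }k\ge0.
\end{aligned}\tag{8}
$$
If $\theta$ is not separated, the direction from (b) satisfies the first condition and violates the second. So $\theta$ is not transparent.

Now let $\theta$ be separated, and suppose that $\sum_i\Psi_{ik}=0$ for all $k$. With $Y_i=\tilde Q_i(Q^*)^{-1}$ and $W=\sum_iW_i$, this reads
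$$\sum_iS_i(A^\top)^kY_i=W(A^\top)^k,\qquad \sum_iS_i(A^\top)^k\tilde q_i=W(A^\top)^kq^* .$$
Multiply the first identity on the right by $A^\top$ and compare it with the case $k+1$. Multiply it also by $q^*$ and compare it with the second identity. We obtain
$$\sum_iS_i(A^\top)^k\big[A^\top Y_i-Y_iA^\top,\ \tilde q_i-Y_iq^*\big]=0,\qquad k\ge0 .$$
Separation, applied column by column, gives $Y_i\in\mathcal C$ and $[\tilde Q_i,\tilde q_i]=Y_i[Q^*,q^*]$.

It therefore suffices to consider directions of this form, with $Y_i\in\mathcal C$ and $\tilde R_i\in\mathbb S^m$ arbitrary. For these,
$$\Psi_{ik}=V_i(A^\top)^k[Q^*,q^*],\qquad V_i=S_iY_i-W_i,$$
and $V_i$ ranges over $\mathcal V_i$. The two conditions in (8) become $\sum_iV_i=0$ and $V_1=\dots=V_L=0$. They are equivalent exactly when the sum is direct. $\square$

### B. Proof of Theorem 2

The main step is the following lemma. It includes the extreme case $Lm(m+1)=2n^2$, in which the summands fill $\mathbb R^{n\times n}$.

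**Lemma 3.** Suppose that $m\le n$ and (5) holds. There are $\tilde B_i\in\mathbb R^{n\times m}$ and positive diagonal matrices $D_i$ such that
$$(E_1,\dots,E_L)\mapsto\sum_i\tilde B_iD_iE_i\tilde B_i^\top$$
is injective on $(\mathbb S^m)^L$.

*Proof of Theorem 2.* The necessary conditions follow from Theorem 1(c), the size of $\mathcal O_\theta$, and the bound $\dim\mathcal V_i\ge m(m+1)/2$.

For the converse we check three rank conditions. Each is ensured by the nonvanishing of a minor that is polynomial in $(A,B_i,R_i^{-1})$. It suffices to meet each condition at one point, which need not satisfy Assumption 1.

*Separation.* Let $L\le n$. Take $A$ to be the cyclic shift and $R_i=I$. Let $B_i$ have the $i$th unit vector $\mathbf e_i$ as its only nonzero column. Then $\mathcal O_\theta z=0$ says that $\mathbf e_i^\top(A^\top)^kz_i=0$ for all $i$ and all $k<n$. Hence $z=0$.

*The equality $\mathcal C=\mathbb RI$.* Take $A^\top=(Q^*)^{1/2}J(Q^*)^{-1/2}$, where $J$ is a Jordan block. For $Y\in\mathcal C$, the matrix $(Q^*)^{-1/2}Y(Q^*)^{1/2}$ is symmetric and commutes with $J$. It is thus triangular Toeplitz and symmetric, hence scalar.

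*Directness.* Put $\tilde B_i=B_i(R_i^*)^{-1/2}$ and $D_i=(R_i^*)^{1/2}R_i^{-1}(R_i^*)^{1/2}$. Then $S_i=\tilde B_iD_i\tilde B_i^\top$. When $\mathcal C=\mathbb RI$, it follows that $\mathcal V_i=\tilde B_iD_i\mathbb S^m\tilde B_i^\top$. The sum is therefore direct if the map in Lemma 3 is injective, and that lemma supplies such a point.

The product of the relevant minors is the required polynomial. $\square$

### C. Proof of Theorem 3

Let $\vartheta$ be the true parameter. Call a season $h\ge2$ *good* if $\|\hat F_{\ell_h}-F_\vartheta\|\le\rho(h,\ell_h)$. This event is determined by earlier seasons. By (6) and a union bound over $\ell\le h$, it fails with probability at most $Ch^{-3}$.

**Lemma 4.** Let $H\ge2$. Suppose that $\hat s_{\ell_h}^{-2}\le\Lambda$ in every good tracking season $h\le H$, where $\Lambda$ is deterministic. Then the tracking seasons contribute at most $C(1+\Lambda\log H)$ to $\operatorname{Reg}_H(\vartheta)$.

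*Proof of (a).* The $y_h$ are uniformly bounded, so each season has bounded regret. This proves the bound $CH$. In the other two cases, choose a compact neighborhood $\mathcal U$ on which separation, respectively transparency, persists.

*Step 1: Separated parameters.* There are at most $\sqrt H+1$ probes. In a tracking season,
$$\hat s_\ell^{-2}\le\frac{\ell}{4\kappa^2\log(h+1)}\le\frac{C\sqrt H}{\log H}.$$
By Lemma 4, tracking costs at most $C\sqrt H$.

In a plug-in season, $\ell\ge\sqrt h$ and $\|F_{\hat\theta}-F_\vartheta\|\le2\|\hat F_\ell-F_\vartheta\|$. By Theorem 1(a) and (4), its contribution is at most
$$C\,\mathbb E\sup_{\ell\ge\sqrt h}\|\hat F_\ell-F_\vartheta\|^2\le Ch^{-1/2}.$$
The last step is Doob's inequality for the reverse martingale of sample means. Summing over $h$ gives $C\sqrt H$.

*Step 2: Transparent parameters.* Let $s_0=\min_{\mathcal U}s>0$. In a good season, $|\hat s_\ell-s(\vartheta)|\le\rho(h,\ell)$. If that season tracks, then $\hat s_\ell\ge2s_0/3$. By Lemma 4, tracking costs at most $C\log H$.

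If a good season does not track, then $s_0<3\rho(h,\ell_h)$, that is,
$$\ell_h<9\kappa^2s_0^{-2}\log(h+1).$$
Each probe increases $\ell_h$, so there are at most $C\log H$ good probes. A good plug-in season also has $\ell_h\ge\sqrt h$, which forces $h\le C$. Finally, the expected number of seasons that are not good is bounded.

*Step 3: Almost-sure convergence.* For separated $\theta$, Step 1 gives $\sum_j\mathbb E\mathcal R(2^j)<\infty$. Since $\mathcal R(H)\le2\mathcal R(2^j)$ for $2^{j-1}\le H\le2^j$, we get $\mathcal R(H)\to0$ almost surely. By (4) and the Cauchy–Schwarz inequality,
$$|\mathcal B(H)|\le C\sqrt{\mathcal R(H)}+\frac2H\Big|\sum_{h\le H}\sum_ip_{i,h}^\top\epsilon_h\Big|.$$
The last term tends to zero by the martingale strong law.

*Proof of (b).* For any history, define
$$e_h(\vartheta)=M_\vartheta^{-1}\big(\Pi(\vartheta)w_h-y_h\big).$$
Under $\vartheta$ this equals $U_h-U_h^*$. Hence $Z_h-X_h^*=\Gamma e_h(\vartheta)+\epsilon_h$, and (4) gives $\operatorname{Reg}_H(\vartheta)\ge c\,\mathbb E_\vartheta\sum_{h\le H}\|e_h(\vartheta)\|^2$.

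*Step 4: The linear bound.* Suppose that $\theta$ is not separated. Take $\tilde\theta$ and $\delta$ from Theorem 1(b), and fix $a\ne0$ with $\theta'=\theta+a\tilde\theta\in\mathcal U$. The history has the same law under $\theta$ and $\theta'$, and $e_h(\theta')=e_h(\theta)+a\delta$. Therefore
$$\operatorname{Reg}_H(\theta)+\operatorname{Reg}_H(\theta')\ge c\,a^2\|\delta\|^2H .$$
By Theorem 1(b), this argument also applies with $\sigma=0$ and with any nonlinear ambient taxes that induce a unique equilibrium.

*Step 5: The square-root bound.* Suppose that $\theta$ is not transparent. Choose $\tilde\theta$ such that $\Delta=M_\theta^{-1}\Pi(\tilde\theta)$ satisfies $\Delta\ne0$ and $\Gamma\Delta=0$. Put $a=H^{-1/4}$ and $\theta'=\theta+a\tilde\theta$, which lies in $\mathcal U$ for large $H$. Write $e_h=e_h(\theta)$ and $e_h'=e_h(\theta')$. Linearity of $M$ and $\Pi$ gives
$$e_h+a\Delta w_h=e_h'+aM_\theta^{-1}M_{\tilde\theta}\,e_h' .$$
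Consequently,
$$\|\Gamma(e_h-e_h')\|\le Ca\|e_h'\|,\qquad \|e_h\|^2+\|e_h'\|^2\ge ca^2\|\Delta w_h\|^2. \tag{9}$$
By the first inequality and the chain rule, the laws of the history satisfy
$$\operatorname{KL}(\mathbb P_{\theta'}\,\|\,\mathbb P_\theta)\le CH^{-1/2}\operatorname{Reg}_H(\theta').$$

Let $\mathcal L=\sum_{h\le H}\|e_h\|^2$ and $\mathcal L'=\sum_{h\le H}\|e_h'\|^2$. By (9) and the law of large numbers, there is $c_1>0$ such that $\mathcal L+\mathcal L'\ge2c_1\sqrt H$ with probability tending to one, uniformly over policies.

Suppose that $\operatorname{Reg}_H(\theta')\le c_0\sqrt H$ for a sufficiently small constant $c_0$. Markov's inequality gives $\mathbb P_{\theta'}(\mathcal L'\ge c_1\sqrt H)\le1/4$. Pinsker's inequality bounds the total variation distance between the two laws by $1/4$. Thus $\mathbb P_\theta(\mathcal L\ge c_1\sqrt H)\ge1/2-o(1)$, and $\operatorname{Reg}_H(\theta)\ge c\sqrt H$.

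*Step 6: The logarithmic bound.* Take any nonzero $\tilde\theta=(0,0,z_i)_i$. The vector $\delta=M_\theta^{-1}\operatorname{col}(\Gamma_i^\top\bar z_i)$ is nonzero by controllability, and $e_h(\theta+a\tilde\theta)=e_h(\theta)+a\delta$. Under $\theta+a\tilde\theta$, the variables
$$Z_h-X_h^*-\Gamma e_h(\theta)=a\Gamma\delta+\epsilon_h$$
are i.i.d. Together with the initial states and the planner's randomization, they determine the history.

Thus $\hat a_h=-\delta^\top e_h(\theta)/\|\delta\|^2$ is a randomized estimator of $a$ from $h-1$ Gaussian observations. It satisfies
$$\|e_h(\theta+a\tilde\theta)\|^2\ge\|\delta\|^2(\hat a_h-a)^2 .$$
Apply Lemma 7 with a prior supported where $\theta+a\tilde\theta\in\mathcal U$. The average regret in season $h$ is at least $c/h$. Summing over $h$ completes the proof. $\square$

## VII. Examples

**The transboundary pollution game.** The example in [1] has $n=2$, $m=1$, and $L=3$, so it is not separated. The obstruction is explicit. Its abatement vectors
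$$B_1=(1,\,0.5)^\top,\qquad B_2=(0.4,\,1)^\top,\qquad B_3=(0.5,\,0.3)^\top$$
satisfy $\sum_ia_iB_i=0$ for $(a_1,a_2,a_3)=(38,5,-80)$. Its matrix $A$ is positive, so $A^\top\omega=\lambda\omega$ for some positive $\omega$.

Shift each $q_i$ by the same multiple of $z_i=a_iR_i\omega/(B_i^\top\omega)$. Country $i$'s abatement at time $t$ then changes in proportion to $a_i(1+\lambda+\dots+\lambda^{N-1-t})$. The pollution path is unchanged under every ambient tax. The constant inflow in that example does not affect the proof of Theorem 1(b). Hence some information beyond the pollution stocks is necessary there.

**Six states.** For $n=6$, the table gives the largest $L$ for which each property holds generically.

| Inputs per agent $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Actions recoverable from the dynamics | 6 | 3 | 2 | 1 | 1 | 1 |
| Logarithmic regret | 6 | 6 | 6 | 3 | 2 | 1 |
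| Sublinear regret | 6 | 6 | 6 | 6 | 6 | 6 |

## VIII. Concluding Remarks

A planner who sees only an $n$-dimensional state can generically learn to coordinate $n$ agents, and never more. It can do so with logarithmic regret exactly when $Lm(m+1)\le2n^2$ also holds. Our bounds are sharp in $H$, but we have not optimized their constants. The transparency criterion uses varying initial states and may change if the initial state is fixed. The corresponding thresholds for feedback Nash equilibria remain open.

## References

[1] L. Zhang, Y. Li, G. Vasileiou, L. Xie, and S. Zhang, "Adaptive incentive design for linear-quadratic dynamic games: No-regret social coordination," arXiv:2610.13448, 2026.

[2] L. J. Ratliff and T. Fiez, "Adaptive incentive design," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[3] G. Vasileiou, L. Zhang, and S. Zhang, "A no-regret framework for adaptive incentive design," arXiv:2606.02529, 2026.

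[4] A. Güçlü, S. Bose, and T. Başar, "Learning under bounded manipulation for quadratic incentive design," arXiv:2611.26736, 2026.

[5] B. Holmström, "Moral hazard in teams," *Bell J. Econ.*, vol. 13, 1982.

[6] K. Segerson, "Uncertainty and incentives for nonpoint pollution control," *J. Environ. Econ. Manage.*, vol. 15, 1988.

[7] S. Athanassoglou, "Dynamic nonpoint-source pollution control policy: Ambient transfers and uncertainty," *J. Econ. Dyn. Control*, vol. 34, 2010.

[8] D. Fudenberg, D. Levine, and E. Maskin, "The folk theorem with imperfect public information," *Econometrica*, vol. 62, 1994.

[9] L. Peters et al., "Online and offline learning of player objectives from partial observations in dynamic games," arXiv:2302.01999, 2023.

[10] B. Zhu et al., "The sample complexity of online contract design," in *Proc. ACM Conf. Economics and Computation*, 2023.

[11] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, 1979.

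[12] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680, 2022.

[13] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063, 2026.

[14] Z. Liu, "Minimax regret rates for adaptive LQG control on fixed parameter sets," arXiv:2611.01739, 2026.

[15] E. Carlini, M. V. Catalisano, and A. V. Geramita, "Subspace arrangements, configurations of linear spaces and the quadrics containing them," *J. Algebra*, vol. 362, 2012; arXiv:0909.3802.

[16] J.-P. Serre, *A Course in Arithmetic*. Springer, 1973.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

*Correction: in Section I-A, the citation numbers [9] and [10] should be interchanged.*

## Appendix A

**Proof of Lemma 1.** Suppose that $\Psi_0,\dots,\Psi_{k-1}$ vanish. The identity for $t=N-1-k$ then reads $\Psi_k\operatorname{col}(x(N),-1)=0$. Hence $\Psi_k=0$. $\square$

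**Proof of Lemma 2.** Solving (1) for $u_i(t)$ and substituting into the dynamics gives, for $0\le t<N$,
$$\sum_iB_iR_i^{-1}y_i(t)+\sum_{k=0}^{N-1-t}K_k\operatorname{col}\big(x(t+1+k),-1\big)=Ax(t)-x(t+1).$$
Substitute $X=X^*+F\operatorname{col}(y,w)$ and regard both sides as affine functions of $(\xi,y)$. The identity takes the form
$$\mathcal T_{F_\theta}\psi(\theta)=b_{F_\theta},$$
where $\mathcal T_F$ is a linear map between fixed finite-dimensional spaces. Both $\mathcal T_F$ and $b_F$ are affine in $F$.

We claim that $\mathcal T_{F_\theta}$ is injective. Let $((J_i),(\Psi_k))$ lie in its kernel, with $J_i$ in place of $B_iR_i^{-1}$ and $\Psi_k$ in place of $K_k$. Since $M_\theta$ and $A$ are nonsingular, we may use $(x(N),U)$ as free variables in place of $(\xi,y)$. By (1),
$$y_i(N-1)=-R_iu_i(N-1)-B_i^\top\big(Q_ix(N)-q_i\big).$$
In the equation for $t=N-1$, the coefficient of $u_i(N-1)$ is therefore $-J_iR_i$. So $J_i=0$, and Lemma 1 gives $\Psi_k=0$.

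By compactness, the smallest singular value of $\mathcal T_{F_\theta}$ is bounded below on $\Theta$. The lemma now follows from
$$\mathcal T_{F_\theta}\big(\psi(\vartheta)-\psi(\theta)\big)=(\mathcal T_{F_\theta}-\mathcal T_{F_\vartheta})\psi(\vartheta)+b_{F_\vartheta}-b_{F_\theta}.\qquad\square$$

**Proof of Lemma 3.** We drop the tildes and consider a relation
$$\sum_iB_iD_iE_iB_i^\top=0. \tag{10}$$
The case $L=1$ is immediate.

If $L=2$, then $m<n$. Choose injective $B_1,B_2$ and a vector $f$ such that $B_1^\top f=0$ and no entry of $B_2^\top f$ vanishes. Take $D_1=I$ and let $D_2$ have distinct entries. The skew-symmetric part of (10) shows that $E_2$ is diagonal. Applying (10) to $f$ gives $E_2=0$, and then $E_1=0$.

From now on let $L\ge3$, and put $\mu=m(m+1)/2$. Since $n^2\ge3\mu$,
$$n>1.2\,m,\qquad n\ge m+1,\qquad\text{and}\qquad n\ge m+2\ \text{ if }m\ge3 .$$

*Step 1: Reduction.* Partition the columns of each $B_i$ into *clusters*. Let the entries of $D_i$ be equal within a cluster and distinct across clusters. Two columns $b,b'$ of the same $B_i$ form a *cross pair* if they lie in different clusters. Let $\chi$ be the total number of cross pairs, and put
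$$\chi_0=L\mu-\binom{n+1}2\le\binom n2 .$$
We will choose the partitions so that:

- (P1) $\chi_0\le\chi\le\binom n2$;
- (P2) any two clusters have total size at most $n$;
- (P3) for generic $B_i$, the $\chi$ matrices $bb'^\top-b'b^\top$ are linearly independent.

These properties suffice. By (P3), the skew-symmetric part of (10) forces every entry of $E_i$ at a cross pair to vanish. What remains of (10) is a relation among the spaces $B_K\mathbb S^{|K|}B_K^\top$, where $B_K$ consists of the columns in a cluster $K$. Their dimensions sum to $L\mu-\chi\le\binom{n+1}2$. Their common orthogonal complement consists of the quadratic forms that vanish on the span of every cluster. By (P2) and Lemma 5, these spaces are generically independent. Both generic conditions hold at some real point, because a nonzero complex polynomial cannot vanish at all real points.

*Step 2: Choice of the partitions.* An agent of *type 0* has two clusters, of sizes $\alpha+\beta=m$. An agent of *type 1* has a singleton and two further clusters, of sizes $\alpha+\beta=m-1$. Empty clusters are discarded. Call $g=|\alpha-\beta|$ the agent's *gap*. When $g\le1$, the two types have
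$$a_0=\lfloor m^2/4\rfloor,\qquad a_1=\lfloor(m-1)^2/4\rfloor+m-1$$
cross pairs, respectively. Note that $a_0+a_1=\mu-1$ and $a_1-a_0=\lceil m/2\rceil-1$.

Let $L_1\ge0$ be the least integer such that $(L-L_1)a_0+L_1a_1\ge\chi_0$. Adding $L\mu\le n^2$ and $L\le n$ gives $L(\mu-1)/2\ge\chi_0$. Hence $L_1\le\lceil L/2\rceil$, and $L_1=0$ if $m\le2$.

For $L=3$ and $m\ge3$, the inequality $2a_0+a_1\ge\chi_0$ is equivalent to $n^2+n\ge3\mu+2+\lceil m/2\rceil$. This holds because $n\ge m+2$. Thus $\pi:=L_1/L$ satisfies
$$\pi\le1/3\ \text{ if }L=3,\qquad\pi\le3/5\ \text{ if }L\ge4. \tag{11}$$
Give $L_1$ agents type 1 and the others type 0, initially with all gaps at most one.

If $L_1=0$, then
$$\chi_0\le\chi\le\frac{Lm^2}4\le\frac{n^2m}{2(m+1)}\le\binom n2,$$
and any two clusters have total size at most $m+1\le n$. So (P1) and (P2) hold.

If $L_1\ge1$, then $m\ge3$. By minimality, the surplus $d=\chi-\chi_0$ satisfies $0\le d\le\lceil m/2\rceil-2$. We remove it by widening three gaps.

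Choose three agents that are not all of the same type. The number $o$ of them with $\alpha+\beta$ odd is 1 or 2. By Lemma 6,
$$4d+o=g_1^2+g_2^2+g_3^2$$
for nonnegative integers $g_j$. Reduction modulo 4 shows that exactly $o$ of them are odd. Also $4d+o\le2m-4$, so $g_j\le m-1$. We may therefore assign the $g_j$ as gaps to the three agents, matching parities. Since $\alpha\beta=((\alpha+\beta)^2-g^2)/4$, this lowers $\chi$ by exactly $d$. Now $\chi=\chi_0$, which gives (P1).

The gaps of any two distinct agents satisfy $g^2+g'^2\le2m-3$. Using $\sqrt x\le x/5+5/4$, two clusters of distinct agents have total size at most
$$m+\frac{g+g'}2\le m+\sqrt{m-\tfrac32}\le1.2\,m+0.95<n+1 .$$
Two clusters of the same agent have total size at most $m$. This proves (P2).

*Step 3: Reduction of (P3) to an inequality.* Work over $\mathbb C$. Fix a skew-symmetric matrix $Y$ of rank $2r$. For one agent, impose $b^\top Yb'=0$ on all its cross pairs. Define the *excess* as the number of these equations minus the codimension of their solution set in $\mathbb C^{n\times m}$.

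For type 0, stratify by the rank $\varrho$ of $YB_K$, where $K$ is the cluster of size $\alpha$. This rank condition has codimension $(\alpha-\varrho)(2r-\varrho)$. The other cluster must then satisfy $\varrho\beta$ independent linear equations. The excess on this stratum is
$$(\alpha-\varrho)(\beta-2r+\varrho)\le\tfrac14(\alpha+\beta-2r)_+^2. \tag{12}$$

For type 1, let $b$ be the singleton. If $Yb\ne0$, the other $m-1$ columns must lie in a hyperplane on which $Y$ has rank $2r-2$. By (12), the excess is at most $(m+1-2r)_+^2/4$. The condition $Yb=0$ has codimension $2r$. On that stratum the excess is at most $z+z_+^2/4$, where $z=m-1-2r$. This is again at most $(m+1-2r)_+^2/4$.

So an agent of type $\tau_i$ has excess at most $\eta_i=\lfloor(m+\tau_i-2r)_+^2/4\rfloor$. We show in Step 4 that
$$\sum_i\eta_i\le\binom{n-2r}2,\qquad 1\le r\le n/2. \tag{13}$$

Granting this, consider the variety of tuples $(Y,B_1,\dots,B_L)$ that satisfy all $\chi$ equations. The skew-symmetric matrices of rank $2r$ have codimension $\binom{n-2r}2$. By (13), every stratum with $Y\neq0$ has dimension at most $nmL+\binom n2-\chi$. By (P1), so does the stratum $Y=0$. For generic $B_i$, the solutions $Y$ therefore form a space of dimension at most $\binom n2-\chi$. This is (P3).

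*Step 4: Proof of (13).* Put $x=m-2r$. If $x\le0$, all $\eta_i$ vanish. Otherwise $1\le x\le m-2$, so $m\ge3$ and $\nu:=n-m\ge2$. It suffices to prove
$$(L-L_1)x^2+L_1(x+1)^2\le2(x+\nu)(x+\nu-1).$$
Since $\nu\ge2$, the ratio of the left side to the right side is nondecreasing in $x$. We may thus take $x=m-2$. Using $L\le2n^2/(m(m+1))$, it remains to check
$$m(m+1)\,\frac{5n-6}{n^2}\le5m-4-\pi(2m-3).$$
The function $(5n-6)/n^2$ decreases for real $n\ge3$. We use this together with (11) and $\sqrt{m(m+1)}\le m+\frac12$.

| Case | Lower bound on $n$ | Left side at most | Right side at least |
|---|---|---|---|
| $m=3$ | $5$ | $9.12$ | $9.2$ |
| $m\ge4,\ L\ge4$ | $\sqrt{2m(m+1)}$ | $3.54m-1.23$ | $3.8m-2.2$ |
| $m=4,\ L=3$ | $6$ | $40/3$ | $43/3$ |
| $m\ge5,\ L=3$ | $\sqrt{3m(m+1)/2}$ | $4.09m-1.95$ | $13m/3-3$ |

The inequality holds in every row. $\square$

**Proof of Lemma 4.** Put $\tilde P_j=P_j-\Pi(\vartheta)$ and $d_j=\|\tilde P_j\|^2\le C$. Suppose that the $j$th tracking season is season $h$, and let $\mathbb E_h$ denote expectation given the earlier seasons. By (3), the update direction $V=\hat{\mathcal G}_\ell^\dagger((Z_h-X_h^*)w_h^\top)$ satisfies
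$$\mathbb E_hV=\tilde P_j+\hat{\mathcal G}_\ell^\dagger\big((G_\vartheta-\hat G_\ell)\tilde P_j\big),\qquad\mathbb E_h\|V\|^2\le C\hat s_\ell^{-2}.$$
In a good season, $\|G_\vartheta-\hat G_\ell\|\le\hat s_\ell/2$. Hence $\langle\tilde P_j,\mathbb E_hV\rangle\ge d_j/2$. Projection onto $\mathcal P_0$ does not increase the distance to $\Pi(\vartheta)$, so
$$\mathbb E_hd_{j+1}\le(1-2/j)\,d_j+C\Lambda/j^2 .$$
Multiplying by $j$ gives
$$d_j+\mathbb E_h\big[j\,d_{j+1}-(j-1)d_j\big]\le C\Lambda/j .$$
In a season that is not good, the left side is at most $Ch$.

Sum over the tracking seasons $h\le H$ and take expectations. The bracketed terms telescope to a nonnegative quantity. Therefore
$$\mathbb E\sum_jd_j\le C\Lambda\sum_{j\le H}\frac1j+C\sum_hh\cdot h^{-3}.$$
By (4), the $j$th tracking season has regret at most $Cd_j$. $\square$

## Appendix B

We record the three cited results used in the proofs.

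**Lemma 5** ([15, Thm. 3.2], in vector-space form). Let $\alpha_1,\dots,\alpha_s$, $s\ge2$, be positive integers with $\alpha_i+\alpha_j\le n$ for $i\ne j$. For generic subspaces of $\mathbb C^n$ of these dimensions, the quadratic forms vanishing on all of them form a space of dimension
$$\Big(\binom{n+1}2-\sum_j\binom{\alpha_j+1}2\Big)_+ .$$

**Lemma 6** (Three-square theorem, [16, Ch. IV, Appendix]). A positive integer is a sum of three integer squares unless it has the form $4^a(8b+7)$. In particular, every positive integer congruent to 1 or 2 modulo 4 is such a sum.

**Lemma 7** (van Trees inequality [17], Gaussian case). Let $a$ have a compactly supported, continuously differentiable density $\varphi$ with $I_0=\int(\varphi')^2/\varphi<\infty$. Let $\hat a$ be any estimator, possibly randomized, based on $h$ observations that are i.i.d. $\mathcal N(av,\sigma^2I)$ given $a$, where $v$ is a known vector. Then
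$$\mathbb E(\hat a-a)^2\ge\frac1{I_0+h\|v\|^2/\sigma^2}.$$
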